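# A Local Limit Theorem without Aperiodicity for Nonlinear Statistics with Bounded Differences

Claude

*Autonomous unpublished manuscript*

**Abstract** We approximate the point probabilities of an integer-valued statistic of independent variables, with bounded differences, by the normal density times a periodic factor. The error is bounded in terms of first and second differences, and no aperiodicity is assumed. The bound involves the cube root of a Lyapunov-type ratio, and this order is attained already for differences bounded by two. For differences bounded by one and diverging variance, we show that the $L^1$ form of Chatterjee's variance condition is necessary and sufficient for discretized normal approximation in total variation.

**Keywords** Local limit theorem, bounded differences, Stein's method, nonlinear statistic.

**AMS 2010 subject classifications** 60F05, 60C05.

## 1. Introduction

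Let $X=(X_1,\dots,X_n)$ have independent coordinates in a measurable space $\mathcal X$. We study integer-valued statistics
$$W=f(X),\qquad f:\mathcal X^n\to\mathbb Z,$$
with mean $\mu$ and variance $\sigma^2>0$. Take an independent copy $X'$ of $X$. For $A\subseteq[n]=\{1,\dots,n\}$, let $X^A$ be obtained from $X$ by substituting $X_i'$ for $X_i$ whenever $i\in A$. For a function $G=G(X)$, put $G^j=G(X^{\{j\}})$ and $\Delta_jG=G-G^j$. Throughout, we assume that, for a positive integer $c$,
$$|\Delta_jW|\le c\quad\text{a.s.},\qquad 1\le j\le n. \tag{1}$$

Let $Z$ be standard normal, with density $\varphi$ and distribution function $\Phi$. Building on [3, 10], Dung, Thao and Hieu [8] proved the Berry-Esseen bound
$$\sup_z\Big|P\Big(\frac{W-\mu}{\sigma}\le z\Big)-\Phi(z)\Big|\le\frac2{\sigma^2}\sqrt{\mathrm{Var}(E[T|W])}+\frac{5nc^3}{\sigma^3}, \tag{2}$$
where, with $\Delta_jf(X^A)=f(X^A)-f(X^{A\cup\{j\}})$,
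$$T=\frac12\sum_{A\subsetneq[n]}\frac1{\binom n{|A|}(n-|A|)}\sum_{j\notin A}\Delta_jf(X)\Delta_jf(X^A).$$

All three examples worked out in [8] are counts. For a count, however, the error in (2) is at least of the order of the probabilities $P(W=k)$ themselves. We ask what these probabilities are, and whether the quantities that give (2) also determine them.

The normal density alone cannot be the answer, since $W$ may always be even, for instance. Condition (1) suggests which periods to allow. Put
$$M=\mathrm{lcm}(1,\dots,c),\qquad \rho(k)=M\,P(W\equiv k \bmod M),\qquad x_k=\frac{k-\mu}\sigma,$$
and consider the errors
$$\varepsilon(k)=P(W=k)-\frac{\rho(k)}\sigma\varphi(x_k),\qquad \mathcal E_\infty=\sigma\sup_k|\varepsilon(k)|,\qquad \mathcal E_1=\sum_k|\varepsilon(k)|.$$

**Definition 1.1.** For $i\ne j$, write $\Delta_i\Delta_jW=f(X)-f(X^{\{i\}})-f(X^{\{j\}})+f(X^{\{i,j\}})$. The *interaction* of coordinate $i$ is
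$$I_i=|\Delta_iW|+\sum_{j\ne i}E\big[\,|\Delta_i\Delta_jW|\ \big|\ X,X_i'\big].$$
We set $B_p=\sum_iEI_i^p$ and $\beta=B_2/\sigma^3$.

Second differences are the usual means of estimating the first term in (2), and that term is at most a constant multiple of $\beta$; see (9) below. Our main result, Theorem 2.1, gives
$$\mathcal E_\infty+\mathcal E_1\le C\Big(\beta+\frac{B_p^{1/(p+1)}}\sigma\Big),\qquad 2\le p<\infty, \tag{3}$$
with $C$ depending only on $c$. For $p=2$ the right side is $C(\beta+\beta^{1/3})$. Hence, when $\beta\to0$, the only obstruction to the classical local limit theorem is the law of $W$ modulo $M$.

If $B_2$ and $\sigma^2$ are of order $n$, then (2) gives the rate $n^{-1/2}$, while (3) with $p=2$ gives $n^{-1/6}$. This loss is real. Theorem 2.2 shows that (3) is attained for $c=2$ and every fixed $p$. It also shows that the approximation can fail when $\beta$ is bounded and the right side of (2) tends to zero.

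The case $c=1$ is different. There the law of $W$ determines $E[T|W]$. As $\sigma\to\infty$, the convergence $E[T|W]/\sigma^2\to1$ in $L^1$ is equivalent to discretized normal approximation in total variation (Theorem 2.3). No second differences are needed for this.

For uniformly bounded independent summands, the role of equidistribution modulo integers goes back to Prokhorov [12]. Periodic corrections for such sums appear in [5, 6], and for Markov chains in [7]. For nonlinear statistics, Penrose and Peres [11] extract an embedded sum of independent variables. The bounds of Röllin and Ross [14] and of Barbour, Röllin and Ross [1] require a smoothness estimate for the law of $W$ under unit shifts, which fails near a sublattice. To our knowledge, no general bound free of such assumptions was available. Our jump counts $N_r$, and their use through exchangeability, come from [14, Theorems 3.6 and 3.7]. There the counts must concentrate around their means. Our main new step, Lemma 2.5, does not require this.

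Section 2 contains the lemmas, then the three theorems with their proofs, and finally some examples.

## 2. The main results

Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on $c$. By (1), $W$ is a bounded random variable. We write
$$\mathcal D_p(G)=\Big(\sum_jE|\Delta_jG|^p\Big)^{1/p},\qquad \nabla_rg(w)=g(w)-g(w-r),\qquad \pi_k=P(W=k).$$
The Efron-Stein inequality states that $\mathrm{Var}(G)\le\frac12\mathcal D_2(G)^2$. In particular $B_2\ge2\sigma^2$, so
$$\sigma^{-1}\le\sigma^{-2}\sqrt{B_2}\le\beta. \tag{4}$$

We start with Chatterjee's covariance formula [3, Lemma 2.3] and a form of Stein's lemma for densities, in the spirit of [2].

**Lemma 2.1**
For every square integrable $G=G(X)$,
$$\mathrm{Cov}(G,W)=\frac12\sum_{A\subsetneq[n]}\frac1{\binom n{|A|}(n-|A|)}\sum_{j\notin A}E[\Delta_jG\,\Delta_jf(X^A)].$$

**Lemma 2.2**
Let $m\ge0$ be a bounded measurable function with compact support. Put $q(x)=\int_x^\infty ym(y)dy$ and $u=m-\varphi\int m$. Then
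$$\sup_z|u(z)|\le2\sup_x|m(x)-q(x)|,\qquad \frac12\|u\|_1\le\sup_\psi\Big|\int(\psi'(x)-x\psi(x))m(x)dx\Big|,$$
where $\psi$ ranges over Lipschitz functions with $\|\psi\|_\infty\le2$ and $\|\psi'\|_\infty\le2$.

*Proof*
The function $g_z(x)=\varphi(z)(\mathbf 1\{x\ge z\}-\Phi(x))/\varphi(x)$ vanishes at $\pm\infty$, decreases on each side of $z$, and jumps up by $1$ at $z$. So the measure $dg_z=\delta_z+(xg_z(x)-\varphi(z))dx$ has total variation $2$. By Fubini's theorem, $\int q\,dg_z=\int yg_z(y)m(y)dy$. Hence $u(z)=\int(m-q)dg_z$, which proves the first bound.

For a Borel set $A$, the Stein equation $\psi'-x\psi=\mathbf 1_A-P(Z\in A)$ has a solution with the stated bounds [4, Lemma 2.4]. Integrate it against $m$, and note that $\frac12\|u\|_1=\sup_A\int_Au$ because $\int u=0$. □

Next we split $T$ according to the size of the jump. Let $E_j$ denote integration over $X_j$, and put $P_t=\prod_j(t\,\mathrm{Id}+(1-t)E_j)$. A superscript on $P_t$ lists factors that are omitted. Define
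$$V=\int_0^1t^{-1}P_t(W-\mu)\,dt.$$
Since $\Delta_jE_j=0$, we have
$$\Delta_jV=\int_0^1P_t^{(j)}\Delta_jW\,dt,\qquad \Delta_i\Delta_jV=\int_0^1tP_t^{(i,j)}\Delta_i\Delta_jW\,dt. \tag{5}$$
In particular $|\Delta_jV|\le c$. For $1\le|r|\le c$, set
$$N_r=\sum_jP(\Delta_jW=r\,|\,X),\qquad Q_r=\sum_jE[\Delta_jV\,\mathbf 1\{\Delta_jW=r\}\,|\,X],$$
so that $|Q_r|\le cN_r$. We shall often exchange $X_j$ and $X_j'$. This preserves the joint law and interchanges $G$ and $G^j$.

**Lemma 2.3**
For all $g:\mathbb Z\to\mathbb R$ and $p\ge2$,
$$E[T|X]=\frac12\sum_{1\le|r|\le c}rQ_r, \tag{6}$$
$$E[(W-\mu)g(W)]=\sum_{r=1}^cE[Q_r\nabla_rg(W)], \tag{7}$$
$$\mathcal D_p(N_r)\le B_p^{1/p},\qquad \mathcal D_p(Q_r)\le(c+1)B_p^{1/p}. \tag{8}$$

*Proof*
The weight of $A$ in Lemma 2.1 equals $\int_0^1(1-t)^{|A|}t^{n-1-|A|}dt$. Expanding $P_t^{(j)}$ in (5) therefore gives
$$\Delta_jV=\sum_{A\not\ni j}\frac{E[\Delta_jf(X^A)\,|\,X,X_j']}{\binom n{|A|}(n-|A|)}.$$
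This proves (6). It also turns Lemma 2.1 into
$$E[(W-\mu)g(W)]=\frac12\sum_jE[\Delta_jV\,(g(W)-g(W^j))].$$
By the exchange, the events $\Delta_jW=r$ and $\Delta_jW=-r$ contribute equally, and (7) follows.

Now replace $X_i$ by $X_i'$ in $N_r$. For integers $a,b$ we have $|\mathbf 1\{a=r\}-\mathbf 1\{b=r\}|\le|a-b|$. So the term $j\ne i$ changes by at most $h_{ij}=E[|\Delta_i\Delta_jW|\,|\,X,X_i']$, and the term $j=i$ changes by at most $|\Delta_iW|$. Thus $|\Delta_iN_r|\le I_i$.

In the same way $|\Delta_iQ_r|\le cI_i+I_i^V$, where $I_i^V$ is the interaction computed for $V$. Since $h_{ij}\ge0$, we have $tP_t^{(i,j)}h_{ij}\le P_t^{(i)}h_{ij}$. Hence (5) gives $I_i^V\le\int_0^1P_t^{(i)}I_i\,dt$. As $P_t^{(i)}$ is a contraction on $L^p$, we obtain (8). □

From (6), (8), the Efron-Stein inequality and (4), we get
$$\sigma^{-2}\sqrt{\mathrm{Var}(E[T|W])}\le C\sigma^{-2}\sqrt{B_2}\le C\beta. \tag{9}$$

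The next two lemmas rest on one summation by parts. For a given $r\in\{1,\dots,c\}$ and a bounded $K=K(X)$, put
$$D=N_r-N_{-r},\qquad \Lambda(K)=\sum_jE\big[|\Delta_jK|\,\mathbf 1\{\Delta_jW=r\}\big].$$
The exchange shows that $ED=0$, that $\Lambda(K)$ is unchanged when $r$ is replaced by $-r$, and that
$$E[KN_r\,g(W-r)]=\sum_jE\big[(K-\Delta_jK)\,\mathbf 1\{\Delta_jW=-r\}\,g(W)\big].$$
Consequently,
$$\big|E[KN_r\nabla_rg(W)]-E[KD\,g(W)]\big|\le\|g\|_\infty\Lambda(K). \tag{10}$$

**Lemma 2.4**
Let $\sigma\ge1$, and let $G=G(X)$ be bounded with $\mathcal D_2(G)\le\sqrt{B_2}$. Then
$$\sup_k|\mathrm{Cov}(G,\mathbf 1\{W=k\})|\le C\sigma\beta.$$

*Proof*
We may assume that $EG=0$, so that $EG^2\le B_2$. Since $\sigma^2\le\frac12\mathcal D_2(W)^2=\sum_{r=1}^cr^2EN_r$, we can choose $r$ with $\nu:=EN_r\ge\sigma^2/c^3$. Put $N^*=\max(N_r,\nu/2)$ and $K=G/N^*$. Let $g$ be the indicator of $\{k,k+r,k+2r,\dots\}$. Then $\nabla_rg=\mathbf 1_{\{k\}}$, and (10) gives
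$$|E[G\mathbf 1\{W=k\}]|\le E[|G|\mathbf 1\{N_r<\nu/2\}]+E|KD|+\Lambda(K).$$
By (8) and the Efron-Stein inequality, $P(N_r<\nu/2)\le2B_2/\nu^2$ and $ED^2\le2B_2$. So the first two terms are $O(B_2/\nu)$. Moreover,
$$|\Delta_jK|\le\frac2\nu\Big(|\Delta_jG|+\frac{|G|\,|\Delta_jN_r|}{N^*}\Big).$$
The Cauchy-Schwarz inequality, applied jointly to the sum and the expectation, yields
$$\Lambda(K)\le\frac{2\sqrt{B_2}}\nu\Big(\sqrt\nu+\sqrt{E[G^2N_r/N^{*2}]}\Big)\le C\Big(\sqrt{\frac{B_2}\nu}+\frac{B_2}{\nu^{3/2}}\Big).$$
Each of these bounds is $O(B_2/\sigma^2)=O(\sigma\beta)$. □

Lemma 2.4 uses only one jump size, chosen to be frequent. The following estimate holds for every jump size, however rarely or irregularly it occurs.

**Lemma 2.5**
Let $2\le p<\infty$ and $\gamma=B_p^{1/(p+1)}$. For $1\le r\le c$ and bounded $g$,
$$|E[Q_r\nabla_r^2g(W)]|\le C\gamma\|g\|_\infty.$$

*Proof*
Put $N=N_r+N_{-r}$. Call $G$ *$L$-admissible* if $|G|\le L(N+\gamma)$ and $\mathcal D_p(G)\le LB_p^{1/p}$. By (8), $Q_r$ is $(c+1)$-admissible, while $N$ and $D$ are $2$-admissible.

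Let $G$ be $L$-admissible and put $K=G/(N+\gamma)$. Then $|K|\le L$ and
$$(N+\gamma)|\Delta_jK|=|\Delta_jG-K^j\Delta_jN|\le|\Delta_jG|+L|\Delta_jN|. \tag{11}$$
Hölder's inequality with $p'=p/(p-1)$ gives
$$\Lambda(K)\le3LB_p^{1/p}\Big(E\frac{N_r}{(N+\gamma)^{p'}}\Big)^{1/p'}\le3LB_p^{1/p}\gamma^{-1/p}=3L\gamma. \tag{12}$$

Define $\Psi G=KD$. We have $|D|\le N$ and $\Delta_j(KD)=K^j\Delta_jD+D\Delta_jK$. So (11) shows that $\Psi G$ is $5L$-admissible.

Write $\bar g(w)=g(w)+g(w-r)$. Since $G=2KN_r-KD+\gamma K$, estimates (10) and (12) give
$$\big|E[G\nabla_rg(W)]-E[(\Psi G)\,\bar g(W)]\big|\le8L\gamma\|g\|_\infty.$$
The map $g\mapsto\bar g$ commutes with $\nabla_r$. Apply the last inequality first to the pair $(Q_r,\nabla_rg)$ and then to $(\Psi Q_r,\bar g)$. This gives
$$|E[Q_r\nabla_r^2g(W)]|\le\big(4E|\Psi^2Q_r|+C\gamma\big)\|g\|_\infty.$$
Finally, $|\Psi^2Q_r|\le cD^2/(N+\gamma)$. Taking $g\equiv1$ and $K=D/(N+\gamma)$ in (10), and using (12), we find $E[D^2/(N+\gamma)]\le6\gamma$. □

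We can now prove the local limit theorem.

**Theorem 2.1**
Let $W=f(X)$ be integer-valued and satisfy (1), with $\sigma>0$. There is a constant $C$, depending only on $c$, such that for every $2\le p<\infty$,
$$\mathcal E_\infty+\mathcal E_1\le C\Big(\frac{B_2}{\sigma^3}+\frac{B_p^{1/(p+1)}}\sigma\Big).$$
In particular, $\mathcal E_\infty+\mathcal E_1\le C(\beta+\beta^{1/3})$. If $I_i\le b$ a.s. for all $i$, then $\mathcal E_\infty+\mathcal E_1\le C(\beta+b/\sigma)$.

*Proof*
The last assertion follows by letting $p\to\infty$. If $\sigma<1$, then $\mathcal E_\infty+\mathcal E_1\le C/\sigma\le C\beta$. So assume $\sigma\ge1$, and let $\gamma=B_p^{1/(p+1)}$.

We first convert all jumps to the common size $M$. For $1\le r\le c$, telescoping gives
$$\frac Mr\nabla_rg-\nabla_Mg=\nabla_r^2h,\qquad h(w)=\sum_{0\le i<l<M/r}g(w-ir).$$
Put $Q=\sum_{r=1}^crQ_r$. By (7) and Lemma 2.5, every bounded $g$ satisfies
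$$E[(W-\mu)g(W)]=\frac1ME[Q\,\nabla_Mg(W)]+O(\gamma\|g\|_\infty). \tag{13}$$
Also $EQ=\sigma^2$, by (7) with $g(w)=w$, and $\mathcal D_2(Q)\le C\sqrt{B_2}$, by (8).

Fix a residue class $\mathcal C$ modulo $M$, and define
$$m(x)=\sigma\pi_l/M\qquad\text{for }x\in(x_{l-M},x_l],\ l\in\mathcal C.$$
Then $\int m=P(W\in\mathcal C)$. In the notation of Lemma 2.2, $u(x_l)=\sigma\varepsilon(l)/M$ for $l\in\mathcal C$.

To bound $\mathcal E_\infty$, take $l\in\mathcal C$ and let $g$ be the indicator of $\{l,l+M,l+2M,\dots\}$. By (13) and Lemma 2.4, applied to a multiple of $Q$,
$$E[(W-\mu)g(W)]=\sigma^2\pi_l/M+O(\sigma\beta+\gamma).$$
On the other hand, for $x\in(x_{l-M},x_l]$,
$$q(x)=\sigma^{-1}E[(W-\mu)g(W)]+O(\sigma^{-1}+|x_l|\pi_l).$$
Lemma 2.4 with $G=W$ gives $|x_l|\pi_l\le C\beta$. Hence $\sup|m-q|\le C(\beta+\gamma/\sigma)$. The first part of Lemma 2.2 gives the bound on $\mathcal E_\infty$.

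To bound $\mathcal E_1$, take $\psi$ as in Lemma 2.2 and put $g(w)=\psi(x_w)\mathbf 1\{w\in\mathcal C\}$. Then $\|g\|_\infty\le2$ and $\|\nabla_Mg\|_\infty\le2M/\sigma$. Since $E|W-\mu|\le\sigma$, we have
$$\int\psi'm=\frac\sigma ME[\nabla_Mg(W)],\qquad\int x\psi(x)m(x)dx=\frac1\sigma E[(W-\mu)g(W)]+O(\sigma^{-1}).$$
By (13), Lemma 2.2 and (4),
$$\|u\|_1\le C\Big(\frac{E|Q-\sigma^2|}{\sigma^2}+\frac{\gamma+1}\sigma\Big)\le C\Big(\beta+\frac\gamma\sigma\Big).$$
Replacing $\varphi$ by $\varphi(x_l)$ on each interval $(x_{l-M},x_l]$ costs at most $(M/\sigma)\int|\varphi'|$ in $L^1$. So $\sum_{l\in\mathcal C}|\varepsilon(l)|\le C(\beta+\gamma/\sigma)$. Summing over the $M$ classes completes the proof. □

This gives a criterion of Prokhorov's type for nonlinear statistics.

**Corollary 2.1**
Consider a sequence of integer-valued statistics satisfying (1) with a fixed $c$, for which $\beta\to0$. Then $\sup_k|\sigma P(W=k)-\varphi(x_k)|\to0$ if and only if $W$ is asymptotically uniformly distributed modulo $M$.

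*Proof*
By Theorem 2.1, the supremum equals $\sup_k|\rho(k)-1|\varphi(x_k)+o(1)$. By (4), $\sigma\to\infty$, so each residue class contains integers $k$ with $x_k\to0$. □

We turn to sharpness. The construction attaches Talagrand's random monotone Boolean function [15] to an even-valued sum.

**Theorem 2.2**
There are absolute constants $s_0,\kappa>0$ with the following property. For every even $n$ and every integer $s$ with $s_0\le s\le\sqrt n$, there is an integer-valued statistic of $n+1$ independent variables that satisfies (1) with $c=2$ and
$$|\sigma-\sqrt n|\le\tfrac12,\qquad B_p\le C_p(n+s^{p+1})\quad(2\le p<\infty),\qquad \min(\mathcal E_\infty,\mathcal E_1)\ge\frac{\kappa s}{\sqrt n}.$$
Here $C_p$ depends only on $p$.

*Proof*
Let $X_1,\dots,X_n$ be fair bits in $\{0,1\}$, with sum $S$. Let $X_0$ be a list of $2^s$ independent uniform elements of $[n]^s$, which we call words. The *zero set* of a word is the set of indices $j$ in it with $X_j=0$. Let $\xi$ be the indicator that some word has an empty zero set, and put
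$$W=2S-\xi.$$
As $\xi$ is increasing in the bits, (1) holds with $c=2$. Also $|\sigma-\sqrt n|\le\frac12$ and $|\mu-n|\le1$.

We first bound the errors from below. For integers $|t|\le\sqrt n/4$,
$$\pi_{n+2t}=P(S=n/2+t)\,v(t),\qquad v(t)=\big(1-2^{-s}(1+2t/n)^s\big)^{2^s}.$$
In this range $(1+2t/n)^s\in[\frac12,2]$. On $[\frac12,2]$, the derivative of $y\mapsto(1-2^{-s}y)^{2^s}$ is at most $-e^{-4}$ when $s\ge2$. Since $(1+a)^s-(1-a)^s\ge2sa$ for $a\ge0$, we get
$$v(-t)-v(t)\ge4e^{-4}st/n\qquad(t\ge0).$$
The probabilities $P(S=n/2\pm t)$ are equal and of order $n^{-1/2}$. The values of $\rho(k)\varphi(x_k)/\sigma$ at $k=n\pm2t$ differ by $O(1/n)$. So, if $s_0$ is large enough, there is an absolute $\kappa'>0$ with
$$|\varepsilon(n-2t)|+|\varepsilon(n+2t)|\ge\kappa's/n\qquad\text{for }\sqrt n/8\le t\le\sqrt n/4.$$
This gives both lower bounds.

It remains to estimate $B_p$. Let $\partial_j\xi\in\{0,1\}$ be the increase in $\xi$ when bit $j$ goes from $0$ to $1$. For $i\in[n]$, define:

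- $\ell_i$, the number of $j\in[n]\setminus\{i\}$ with $\partial_i\partial_j\xi\ne0$;
- $a_i$, the number of words that contain $i$ and whose zero set is contained in $\{i\}$;
- $a_i'$, the number of words that contain $i$ and whose zero set has exactly one element other than $i$.

Put $R=\sum_ia_i$. Then $R\le sY_0+Y_1$, where $Y_l$ counts the words with a zero set of size $l$. Since $\partial_j\xi\le a_j$,
$$I_0\le1+R(X)+R(X^{\{0\}}),\qquad I_i\le3+\ell_i\quad(i\ge1).$$

Suppose that $\partial_i\partial_j\xi\ne0$, and consider the words with zero set contained in $\{i,j\}$. If one of them contains both $i$ and $j$, then either it is counted by $a_i'$ and determines $j$, or it is counted by $a_i$. Otherwise one of them contains $i$ but not $j$, and another contains $j$ but not $i$, so that $a_i,a_j\ge1$. Therefore
$$\ell_i\le a_i'+sa_i+R\,\mathbf 1\{a_i\ge1\}. \tag{14}$$

Let $H=4\max(1,2(S+2)/n)^s$. Then $H\le4\exp((|2S-n|+4)/\sqrt n)$, so each moment of $H$ is bounded uniformly in $n$ and $s$. Given the bits, the counts $a_i,a_i',Y_0,Y_1$ are binomial. By a union bound over positions in a word, their means are at most
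$$Hs/n,\qquad Hs^2/n,\qquad H,\qquad Hs,$$
respectively. A binomial variable with mean $\lambda$ has $p$-th moment at most $C_p(\lambda+\lambda^p)$. Using $s^2\le n$, we obtain
$$\sum_iEa_i^p\le C_ps,\qquad\sum_iE(a_i')^p\le C_ps^2,\qquad ER^{p+1}\le C_ps^{p+1}.$$
Since $\sum_i\mathbf 1\{a_i\ge1\}\le R$, inequality (14) gives $\sum_iE\ell_i^p\le C_ps^{p+1}$. The bound on $B_p$ follows. □

When $n^{1/(p+1)}\le s\le\sqrt n$, the right side of (3) is at most $C_ps/\sqrt n$ for these statistics. So (3) has the exact order throughout this range. For $s=\lfloor\sqrt n\rfloor$, the ratio $\beta$ is bounded and, by the first inequality in (9), the right side of (2) is $O(n^{-1/4})$. Yet $\mathcal E_\infty$ and $\mathcal E_1$ stay bounded away from zero. Thus the condition $\beta\to0$ in the approximation cannot be weakened to $\beta=O(1)$, and the two terms of (2) do not control point probabilities when $c=2$.

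For $c=1$, the first term of (2) does control them in total variation, and there is a converse. Let $Z_{\mu,\sigma}$ be the integer nearest to $\mu+\sigma Z$, and put
$$d=\sup_{A\subseteq\mathbb Z}|P(W\in A)-P(Z_{\mu,\sigma}\in A)|,\qquad\delta=\frac{E\big|E[T|W]-\sigma^2\big|}{\sigma^2}\le\frac{\sqrt{\mathrm{Var}(E[T|W])}}{\sigma^2}.$$
The first inequality in (16) below is the counterpart, for $T$, of Röllin's bound for exchangeable pairs with unit jumps [13]; see also [1, Remark 2.2]. For the corresponding equivalence for densities, see [2].

**Theorem 2.3**
Let $W=f(X)$ be integer-valued and satisfy (1) with $c=1$. Then, for every $k$,
$$E[T\mathbf 1\{W=k\}]=E[(W-\mu)\mathbf 1\{W>k\}]+\tfrac12(k-\mu)\pi_k. \tag{15}$$
If $\sigma\ge1$, then, with an absolute constant $C$,
$$d\le2\delta+\frac1\sigma,\qquad\delta\le C\Big(d\log\frac ed+\frac1\sigma\Big). \tag{16}$$
Hence, as $\sigma\to\infty$, we have $d\to0$ if and only if $\delta\to0$, whatever the number of variables.

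*Proof*
By (7), $E[Q_1\mathbf 1\{W=k\}]=E[(W-\mu)\mathbf 1\{W\ge k\}]$. By the exchange, $-E[Q_{-1}\mathbf 1\{W=k\}]=E[Q_1\mathbf 1\{W=k+1\}]$. Now (6) gives (15).

Let $m$ be the density of $(W-\mu+U)/\sigma$, where $U$ is uniform on $[-\frac12,\frac12]$ and independent of $W$. We use the notation of Lemma 2.2. For $\mu+\sigma x=k+v$ with $|v|<\frac12$, formula (15) gives
$$\sigma(q(x)-m(x))=\pi_k\Big(E[T|W=k]-\sigma^2-(k-\mu)v+\frac{1-4v^2}8\Big).$$
Integrating the absolute value, we find
$$\big|\,\|m-q\|_1-\delta\,\big|\le\frac1{4\sigma}+\frac1{12\sigma^2}\le\frac1{3\sigma}. \tag{17}$$
Since $\int ym(y)dy=0$, integration by parts gives $\int(\psi'-x\psi)m=\int\psi'(m-q)$. So $d\le\frac12\|u\|_1\le2\|m-q\|_1$, which proves the first inequality in (16).

For the second, note that $q(x)-\varphi(x)=\int_x^\infty yu(y)dy=-\int_{-\infty}^xyu(y)dy$. Also $\int(1+y^2)u(y)dy=1/(12\sigma^2)$. Thus
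$$\|m-q\|_1\le\int(1+y^2)|u|\,dy=\frac1{12\sigma^2}+2\int(1+y^2)(\varphi-m)_+\,dy.$$
Let $\bar\varphi$ be the average of $\varphi$ on each interval $|\mu+\sigma x-k|<\frac12$. Then $\|m-\bar\varphi\|_1=2d$ and $\int(1+y^2)|\varphi-\bar\varphi|dy\le C/\sigma$. Moreover, $(\varphi-m)_+\le\varphi$. For any $a>0$, the last integral is therefore at most
$$2d(1+a^2)+\frac C\sigma+\int_{|y|>a}(1+y^2)\varphi(y)dy.$$
Choose $a^2=4\log(e/d)$ and use (17). □

We close with three examples. In the first two, no arithmetic property of the scores has to be checked.

**Example 2.1** (Local scores). Let $W=\sum_vh_v(X_j:j\in J_v)$, where the $h_v$ are integer-valued and $|h_v|\le b$. Suppose that each set $J_v$ has at most $a$ elements, and that each index lies in at most $a$ of these sets. Then $|\Delta_iW|\le2ab$ and $I_i\le4a^2b$. Theorem 2.1 and (4) give
$$\mathcal E_\infty+\mathcal E_1\le C_{a,b}\,\frac n{\sigma^3},$$
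which is the order of the last term in (2). The factor $\rho$ cannot be omitted. For instance, colour the vertices of a bounded-degree graph independently with two colours. If all degrees are even, the number of bichromatic edges is always even.

**Example 2.2** (Occupancy with arbitrary scores). Throw $n$ balls independently and uniformly into $\alpha n$ boxes, and let $X_i$ be the box of ball $i$. Let $W=\sum_vh_v(L_v)$, where $L_v$ is the load of box $v$ and the $h_v$ are integer-valued with $|h_v|\le b$. This includes the number of boxes with an odd load, which always has the parity of $n$.

Here $|\Delta_iW|\le4b$, and $\Delta_i\Delta_jW=0$ unless $\{X_j,X_j'\}$ meets $\{X_i,X_i'\}$. Hence $I_i\le4b+8b(Y_i+2/\alpha)$, where $Y_i$ counts the other balls in the boxes $X_i$ and $X_i'$. Given these boxes, $Y_i$ is binomial with mean at most $2/\alpha$. So $B_p\le n(C_{\alpha,b}\,p)^p$. Taking $p=\log n$, we obtain for $n\ge8$
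$$\mathcal E_\infty+\mathcal E_1\le C_{\alpha,b}\Big(\frac n{\sigma^3}+\frac{\log n}\sigma\Big).$$

**Example 2.3** (Longest common subsequence). Let $W=LC_n$ be the length of a longest common subsequence of two words of length $n$, whose $2n$ letters are independent with a common law on a finite alphabet. Changing one letter changes $LC_n$ by at most $1$. Assume that $\mathrm{Var}(LC_n)\ge Kn$ for some $K>0$. Under this assumption, Houdré and Işlak prove their central limit theorem [9, Theorem 1.1] by showing that $\mathrm{Var}(T)=o(n^2)$. Their estimate gives $\delta\to0$, so Theorem 2.3 yields
$$\sum_{k\in\mathbb Z}\big|P(LC_n=k)-P(Z_{\mu,\sigma}=k)\big|\longrightarrow0.$$
In particular, under the same assumption, $LC_n$ is asymptotically uniformly distributed modulo every fixed integer.
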